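\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Lower bounds on the order of discrete-time distributed observers with prescribed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Trentelman, Wang and Shen showed that an observable continuous-time plant of order $n$ has, on every strongly connected weighted graph with $N$ nodes, an arbitrarily fast distributed observer of order $Nn-\sum_i p_i$, where $p_i$ is the rank of the $i$th output matrix. We consider the same linear time-invariant architecture, in which each node receives one sum of estimate differences with prescribed weights, and allow local observers of any order. We show that in discrete time this order is not enough for stability: the number of extra states needed in the worst case lies between $N-2-\sqrt{2N}$ and $N-1$. The main step is an inequality for scalar plants on undirected graphs, by which an extra state at a node without a sensor removes at most one unstable pole. On a path measured at one end, every exponentially growing scalar plant therefore needs a number of extra states linear in $N$. For a nonzero scalar plant on a tree with one sensor, we determine the minimal order of a deadbeat observer to within one state. On general undirected graphs, computing this order is NP-hard.
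\end{abstract}

\section{Introduction}

A distributed observer reconstructs the state of a plant whose sensors are spread over the nodes of a network. A node may be unable to do this from its own measurement. It therefore runs a local filter that also uses the estimates of its neighbours, and all estimates are required to converge to the plant state. The total number of filter states, called the order, measures the memory that this takes.

Several sufficient orders are known for an observable plant of order $n$ and a strongly connected network of $N$ nodes. Park and Martins \cite{PM17} obtained the order $Nn+N-1$ in discrete time by means of decentralized control. Wang and Morse \cite{WM} showed that this order allows free assignment of the spectrum. Mitra and Sundaram \cite{MS} reached the order $Nn$ by passing estimates along spanning trees. In these designs, the weights or gains on the individual edges are chosen by the designer.

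Han, Trentelman, Wang and Shen \cite{HTWS} take the weights $a_{ij}$ as part of the given network. Node $i$ uses only its measurement $y_i=C_ix$ and the single signal $\sum_j a_{ij}(\hat x_j-\hat x_i)$. They prove that in continuous time any convergence rate can be achieved with the order
\begin{equation}\label{base}
Nn-\sum_{i=1}^N p_i,\qquad p_i:=\rank C_i ,
\end{equation}
and they ask for the minimal order on a given graph. The number \eqref{base} is what a rank count demands, since a linear function of $y_i$ and a local state can range over $\R^n$ only if that state has at least $n-p_i$ components. For a single observer this count is the only constraint, in continuous and in discrete time \cite{Lu}.

The design in \cite{HTWS} relies on a large coupling gain, so it does not apply to a discrete-time plant
\begin{equation}\label{plant}
x(t+1)=Ax(t),\qquad y_i(t)=C_ix(t),\quad i=1,\dots,N .
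\end{equation}
One remedy is to communicate several times per sample \cite{WLAM}. With one exchange per sample and preselected symmetric weights, existence conditions for augmented observers were given in \cite{PM12}. Recently, Fattore, Valcher, Gao and Yang \cite{FVGY} studied two schemes with prescribed weights and coupling gains common to the nodes. They found necessary and sufficient conditions on the spectra of $A$ and of submatrices of the Laplacian, related to the consensus conditions of \cite{YX}. Such conditions say when a particular scheme works. They do not say how many states are needed if every node may have its own gains and arbitrary additional dynamics. We know of no earlier lower bound for this problem that exceeds \eqref{base}.

In the present paper we show that, with prescribed weights, the number of states needed in addition to \eqref{base} can exceed $N-2-\sqrt{2N}$ and never exceeds $N-1$. A term of the size of the $N-1$ in \cite{PM17,WM}, which \cite{HTWS} removed in continuous time, is thus unavoidable for this architecture in discrete time. For scalar plants on undirected graphs we bound the order from below by a count of unstable poles. On trees and some other graphs, when the plant is sufficiently unstable and has one sensor, we match this bound to within one state.

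The lower bound rests on counting inertia along the real axis, as in the theory of the matrix Cauchy index \cite{BA}. The matching designs use topological degree, following work on complex inverse eigenvalue problems \cite{Fr,Al}. Other borrowed ideas are credited where they occur.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

\noindent\emph{Notation}: All matrices are real, and eigenvalues are counted with multiplicity. The submatrix of $X$ with rows in $S$ and columns in $T$ is $X_{ST}$, and $X_T:=X_{TT}$. For symmetric $X$, let $\nu(X)$ be the number of nonpositive eigenvalues. This is the least codimension of a subspace on which $X$ is positive definite. Hence
\begin{equation}\label{nu}
\nu(X_T)\le\nu(X),\qquad \nu(X+Y)\le\nu(X)+\nu(Y),\qquad X\ge Y\ \Rightarrow\ \nu(X)\le\nu(Y).
\end{equation}
If $G>0$ and $D$ is symmetric, then $G^{-1}D$ has real eigenvalues. By Sylvester's law of inertia, the number of them outside an interval $(w_1,w_2)$ is
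\begin{equation}\label{count}
\nu(D-w_1G)+\nu(w_2G-D).
\end{equation}

A weighted directed graph $\cG$ on the nodes $1,\dots,N$ is given by its adjacency matrix $\cA=[a_{ij}]$, with $a_{ij}\ge0$ and $a_{ii}=0$. Node $i$ receives information from node $j$ if $a_{ij}>0$. The Laplacian is $\cL=[l_{ij}]=\cD-\cA$, where $\cD=\diag(\sum_j a_{ij})$. The graph is undirected if $\cA$ is symmetric. A vertex cover is a set of nodes that meets every edge, and its complement is an independent set. The \emph{double subdivision} of an undirected graph is obtained by replacing every edge by a path with two new inner nodes. We use the following standard fact.

\begin{lemma}[{see \cite[Lemmas 1 and 4]{HTWS}}]\label{lap}
If $\cG$ is strongly connected, there is a matrix $R=\diag(r_i)>0$ such that $R\cL+\cL^\top R$ is positive semidefinite, with kernel spanned by the all-ones vector $\mathbf 1$. If $\cG$ is also undirected, one can take $R=I$, so that $\cL_T>0$ for every nonempty proper subset $T$ of the nodes.
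\end{lemma}

\subsection{Problem formulation and main results}

Throughout, $\cG$ is strongly connected, and the plant \eqref{plant} is observable from $y_1,\dots,y_N$ together. The filter at node $i$ has the form
\begin{equation}\label{obs}
\begin{aligned}
z_i(t+1)&=F_iz_i(t)+L_iy_i(t)+M_i\sum_{j=1}^N a_{ij}\big(\hat x_j(t)-\hat x_i(t)\big),\\
\hat x_i(t)&=P_iz_i(t)+Q_iy_i(t).
\end{aligned}
\end{equation}
This is the form used in \cite{HTWS}, written in discrete time and with $z_i\in\R^{n_i}$ of any dimension $n_i\ge0$. The weights are given. The constant matrices $F_i,L_i,M_i,P_i,Q_i$ are free and may depend on all data of the problem.

We call \eqref{obs} an \emph{observer} if $\hat x_i(t)-x(t)\to0$ for all $i$ and all initial states. It is \emph{deadbeat} if these errors are zero after finitely many steps. Its \emph{order} is $\sum_i n_i$, and its \emph{excess} is
\[
k:=\sum_{i=1}^N n_i-\Big(Nn-\sum_{i=1}^N p_i\Big).
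\]

By the \emph{scalar case} we mean that $n=1$, $A=\lambda$, the graph is undirected, and some $C_i$ is zero. Nodes with $C_i=0$ are called \emph{blind}, and the others \emph{informed}. Let $B$ be the set of blind nodes. The number \eqref{base} then equals $b:=|B|\le N-1$. Let $\cG_B$ be the subgraph induced by $B$, and let $\tau$ be the size of its smallest vertex cover.

An informed node knows $x$, but \eqref{obs} allows it to transmit something else in order to help the other nodes. We write $h$ for the number of informed nodes with $P_i\ne0$. An observer is \emph{truthful} if $\hat x_i=x$ identically at every informed node, in which case $h=0$.

With one state at each blind node and none elsewhere, the error matrix has the form $\lambda I-M\cL_B$ with $M$ diagonal. Its eigenvalues are real, because $M\cL_B$ is similar to $\cL_B^{1/2}M\cL_B^{1/2}$. The least number of unstable poles of such a design is
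\[
\kappa(\lambda):=\min_{M\text{ diagonal}}\ \#\{\text{eigenvalues of }\lambda I-M\cL_B\text{ outside }(-1,1)\}.
\]
Our central result is that each of these poles costs a state, apart from the correction $h$.

\begin{theorem}\label{main1}
In the scalar case with $|\lambda|>1$, every observer \eqref{obs} satisfies
\begin{equation}\label{key}
k+h\ge\kappa(\lambda),\qquad h\le\min\{k,N-b\}.
\end{equation}
If $\cG$ is a path with unit weights whose only informed node is an end node, then
\begin{equation}\label{path}
k>\frac{N-1}{\pi}\arccos\frac1{|\lambda|}-\frac32 .
\end{equation}
\end{theorem}

The second result determines the worst-case excess up to a term of order $\sqrt N$.

\begin{theorem}\label{main2}
For observers of the form \eqref{obs}, the following hold.
\begin{enumerate}
\item[(i)] For every $N\ge2$ there are a scalar plant and a weighted undirected graph for which every observer has excess $k>N-2-\sqrt{2N}$.
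\item[(ii)] For all $n\ge1$ and $N\ge4$ there is a plant \eqref{plant} of order $n$ for which every observer on the path with unit weights has excess $k\ge\lfloor N/4\rfloor$.
\item[(iii)] Every observable plant has, on every strongly connected weighted directed graph, a deadbeat observer of excess $\max\{q-1,0\}\le N-1$. Here $q$ is the number of nodes for which $\ker C_i$ is $A$-invariant and has odd dimension.
\end{enumerate}
\end{theorem}

The third result concerns the minimal order on a given network.

\begin{theorem}\label{main3}
Consider the scalar case.
\begin{enumerate}
\item[(i)] Let $\cG_B$ be a forest or a double subdivision, with arbitrary weights. There is a number $\lambda_0$, depending on the network, such that for $|\lambda|\ge\lambda_0$ the minimal order of a truthful observer is exactly $b+\tau$. If there is one informed node, the minimal order of all observers is then $b+\tau-1$ or $b+\tau$. For deadbeat observers, both statements hold for every $\lambda\ne0$.
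\item[(ii)] The conclusions of (i) also hold for almost all weights if $\cG_B$ is bipartite.
\item[(iii)] Computing the minimal order of a deadbeat observer is NP-hard, even for $\lambda=2$, unit weights and one informed node.
\end{enumerate}
\end{theorem}

Section III contains the lower bounds and the proof of Theorem \ref{main1}. Section IV contains the designs and completes the other two proofs.

\section{Lower bounds on the order of the distributed observer}

Put
\[
H:=\diag(F_i)-\diag(M_i)(\cL\otimes I_n)\diag(P_i).
\]
Suppose that there are matrices $V_i$ that satisfy the usual design equations \cite{Lu,WM}
\begin{equation}\label{design}
V_iA=F_iV_i+L_iC_i,\qquad P_iV_i+Q_iC_i=I_n .
\end{equation}
The vector $\varepsilon$ with components $\varepsilon_i:=z_i-V_ix$ then satisfies $\varepsilon(t+1)=H\varepsilon(t)$, and $\hat x_i-x=P_i\varepsilon_i$. So \eqref{obs} is an observer if $H$ is Schur stable, and it is deadbeat if $H$ is nilpotent. We need a converse.

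\begin{lemma}\label{reduce}
Assume that all eigenvalues of $A$ have modulus greater than one, and let \eqref{obs} be an observer. Factor out the unobservable subspace of $(P_i,F_i)$ at each node. For the resulting observer, $H$ is Schur stable and \eqref{design} has a solution. In particular, $n_i\ge n-p_i$ for all $i$.
\end{lemma}

\begin{proof}
The reduction does not change the estimates. Afterwards the pair $(\diag(P_i),H)$ is observable, since $H$ arises from $\diag(F_i)$ by output injection. For $x=0$ all estimates tend to zero, so $H$ is Schur stable.

Write the stacked filters as $z(t+1)=Hz(t)+Kx(t)$. As $A$ and $H$ have disjoint spectra, $VA=HV+K$ has a solution $V$, with blocks $V_i$. If $z(0)=Vx(0)$, then $z(t)=Vx(t)$ for all $t$, and the $i$th error is $(P_iV_i+Q_iC_i-I)A^tx(0)$. This tends to zero for every $x(0)$, and $A^{-t}$ is bounded. Hence the second equation in \eqref{design} holds. The coupling term thus vanishes on these trajectories, which gives the first equation. The last claim follows by taking ranks in the second equation.
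\end{proof}

For $n=1$, let $E$ be the set of nodes with $n_i\ge1$. For $i\in E$ define the polynomials
\[
d_i(s):=\det(sI-F_i),\qquad g_i(s):=d_i(s)P_i(sI-F_i)^{-1}M_i .
\]
Here $d_i$ is monic of degree $n_i$, and $\deg g_i<n_i$. The identity $\det(I+XY)=\det(I+YX)$ gives
\begin{equation}\label{chi}
\chi(s):=\det(sI-H)=\det\big(\diag(d_i(s))+\diag(g_i(s))\,\cL_E\big).
\end{equation}
For $|\lambda|>1$ we use the variable $w=1/(\lambda-s)$. It maps the interval $(-1,1)$ onto $(w_1,w_2)$, where
\[
w_1:=\frac1{\lambda+1},\qquad w_2:=\frac1{\lambda-1}.
\]
The next lemma is the main step. It extracts static gains from an observer of any order.

\begin{lemma}\label{extract}
In the scalar case with $|\lambda|>1$, every observer satisfies \eqref{key}.
\end{lemma}

\begin{proof}
\emph{Step 1: a symmetric rational matrix.} Apply Lemma \ref{reduce}. This does not increase $k$ and does not change $h$. Afterwards $n_i\ge1$ if and only if $P_i\ne0$. At a blind node, \eqref{design} reads $F_iV_i=\lambda V_i$ and $P_iV_i=1$. Hence $B\subseteq E$, and $d_i(\lambda)=0$ for $i\in B$. It follows that
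\begin{equation}\label{poles}
|E|=b+h,\qquad \sum_{i\in E}(n_i-1)=k-h ,
\end{equation}
which proves the second inequality in \eqref{key}. Define the polynomials
\[
\tilde d_i(w):=w^{n_i}d_i(\lambda-1/w),\qquad \tilde g_i(w):=w^{n_i-1}g_i(\lambda-1/w).
\]

The right-hand side of \eqref{chi} is monic of degree $b+k$ for all $g_i$ with $\deg g_i<n_i$. Its roots therefore stay in the open unit disc under small changes of the $g_i$. The map $g_i\mapsto\tilde g_i$ is a linear bijection on the polynomials of degree less than $n_i$. So we may assume that $\tilde g_i$ has degree $n_i-1$ and simple roots, none of which is $w_1$, $w_2$ or a root of $\tilde d_i$.

The function $f_i:=\tilde d_i/\tilde g_i$ then has exactly $n_i-1$ poles in $\mathbb C$, all simple. For $i\in B$ it is bounded at infinity, because the coefficient of $w^{n_i}$ in $\tilde d_i$ is $d_i(\lambda)=0$. Put
\[
W(w):=w\cL_E+\diag(f_i(w)).
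\]
This matrix is symmetric, and by \eqref{chi}
\begin{equation}\label{chit}
\tilde\chi(w):=w^{b+k}\chi(\lambda-1/w)=\det W(w)\prod_{i\in E}\tilde g_i(w).
\end{equation}
Since $\tilde\chi(0)=\pm1$ and $\chi$ is Schur stable, the polynomial $\tilde\chi$ has no real root outside $(w_1,w_2)$.

\emph{Step 2: the inertia of $W$ outside the interval.} Let $w_0\notin[w_1,w_2]$ be real. Let $E_0$ be the possibly empty set of nodes for which $f_i$ has a pole at $w_0$, and denote the residues by $c_i$. Near $w_0$,
\[
W_{E_0}(w)=(w-w_0)^{-1}\big(\diag(c_i)+O(w-w_0)\big).
\]
The inverse of this block is analytic at $w_0$. So is its Schur complement $Z(w)$ in $W(w)$. In the factorization
\[
\tilde\chi=\Big(\det W_{E_0}\prod_{i\in E}\tilde g_i\Big)\det Z,
\]
the first factor is analytic at $w_0$, and $\tilde\chi(w_0)\ne0$. Hence $Z(w_0)$ is nonsingular, and $Z$ has constant inertia near $w_0$. The inertia of $W$ is the sum of those of $W_{E_0}$ and $Z$. Therefore, as $w$ increases through $w_0$, the number $\nu(-W)$ changes by $\sum_{i\in E_0}\operatorname{sign}c_i$, and $\nu(W)$ changes by the opposite amount.

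Next, $W_B(w)/w\to\cL_B>0$ as $|w|\to\infty$. Since $|E\setminus B|=h$, we have $\nu(-W(w))\le h$ for large negative $w$, and $\nu(W(w))\le h$ for large positive $w$. Let $\iota_i$ be the number of real poles of $f_i$ outside $[w_1,w_2]$ that have a positive residue. Following $W$ from $-\infty$ up to $w_1$, and from $+\infty$ down to $w_2$, we obtain
\begin{equation}\label{inertia}
\nu(-W(w_1))+\nu(W(w_2))\le2h+\sum_{i\in E}\iota_i .
\end{equation}

\emph{Step 3: the static gains.} Let $T:=\{i\in B:\iota_i=n_i-1\}$. We have $\iota_i\le n_i-1$ on $E$, with strict inequality on $B\setminus T$. So \eqref{poles} and \eqref{inertia} give
\begin{equation}\label{inertia2}
\nu(-W(w_1))+\nu(W(w_2))\le k+h-(b-|T|).
\end{equation}
For $i\in T$, the function $f_i$ is a constant plus a sum of terms $c/(w-w_0)$ with $c>0$ and real $w_0\notin[w_1,w_2]$. It is therefore nonincreasing on $[w_1,w_2]$. With $D:=-\diag(f_i(w_1))_{i\in T}$, this yields
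\[
D-w_1\cL_T=-W_T(w_1),\qquad w_2\cL_T-D\ge W_T(w_2).
\]
By \eqref{nu}, \eqref{count} and \eqref{inertia2}, at least $b-k-h$ of the $|T|$ eigenvalues of $\cL_T^{-1}D$ lie in $(w_1,w_2)$. This remains true after a small diagonal perturbation that makes $D$ invertible.

Let $M$ be the diagonal matrix equal to $D^{-1}$ on $T$ and to zero on $B\setminus T$. Then $\lambda I-M\cL_B$ is block triangular. Each eigenvalue $\omega\in(w_1,w_2)$ of $\cL_T^{-1}D$ gives it the eigenvalue $\lambda-1/\omega\in(-1,1)$. Hence $\kappa(\lambda)\le k+h$.
\end{proof}

We now bound $\kappa$ from below. The first bound is explicit and holds for every $|\lambda|>1$. The sign change in its proof is the device that Forsythe and Straus \cite{FS} used for optimal diagonal scaling.

\begin{lemma}\label{bip}
In the scalar case with $|\lambda|>1$, let $S\subseteq B$ induce a bipartite subgraph. Then $\kappa(\lambda)$ is at least the number of eigenvalues of $\cD_S^{-1}\cA_S$ in $[1/|\lambda|,\infty)$.
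\end{lemma}

\begin{proof}
Take $M$ attaining $\kappa(\lambda)$. A small perturbation makes $M$ invertible and keeps the stable eigenvalues stable. With $D:=M^{-1}$, \eqref{nu} and \eqref{count} give
\[
\nu(D_S-w_1\cL_S)+\nu(w_2\cL_S-D_S)\le\kappa(\lambda).
\]
Let $\Sigma$ be diagonal, with entries $1$ on one side of the bipartition and $-1$ on the other. Then $\Sigma\cA_S\Sigma=-\cA_S$, and so
\[
\Sigma(D_S-w_1\cL_S)\Sigma+(w_2\cL_S-D_S)=\frac{2}{\lambda^2-1}(\cD_S-\lambda\cA_S).
\]
By \eqref{nu}, $\nu(\cD_S-\lambda\cA_S)\le\kappa(\lambda)$. Conjugation by $\Sigma$ allows us to replace $\lambda$ by $|\lambda|$ on the left. Finally, $\nu(\cD_S-|\lambda|\cA_S)$ is the stated number of eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Lemma \ref{extract} gives \eqref{key}. For the path take $S=B$, so that $b=N-1$ and $\cD_B=\diag(2,\dots,2,1)$. For $\theta=(2j-1)\pi/(2b)$, $j=1,\dots,b$, the vector $(\sin\theta,\sin2\theta,\dots,\sin b\theta)$ is an eigenvector of $\cD_B^{-1}\cA_B$ with eigenvalue $\cos\theta$. Lemma \ref{bip} thus gives
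\begin{equation}\label{path2}
k+h\ge\Big\lfloor\frac{N-1}{\pi}\arccos\frac1{|\lambda|}+\frac12\Big\rfloor .
\end{equation}
Since $h\le1$, \eqref{path} follows.
\end{proof}

For large $|\lambda|$, the number $\kappa$ is controlled by a maximum nullity problem. Define
\[
\mu:=\max\{\dim\ker(\cA_T+D):\ T\subseteq B,\ D\text{ diagonal}\}.
\]
Taking $T$ independent and $D=0$ shows that $\mu\ge b-\tau$.

\begin{lemma}\label{limit}
In the scalar case there is a number $\lambda_0>1$, depending on the network, such that $\kappa(\lambda)\ge b-\mu$ for $|\lambda|\ge\lambda_0$.
\end{lemma}

\begin{proof}
Suppose not. Dividing the optimal gains by $\lambda$ and letting $|\lambda|\to\infty$, we get a sequence of matrices $M=\diag(m_i)$ along which $\mu+1$ eigenvalues of $M\cL_B$ tend to $1$. The matrix $M\cL_B$ is self-adjoint for the inner product defined by $\cL_B$. So there are matrices $U$ and $\Theta$ with
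\[
U^\top\cL_BU=I_{\mu+1},\qquad M\cL_BU=U\Theta,\qquad\Theta\to I .
\]
Along a subsequence, $U$ tends to a matrix $U^*$ of rank $\mu+1$, and each $m_i$ has a limit in $[-\infty,\infty]$. Let $T$ be the set of nodes at which this limit is not zero. The rows of $U^*$ outside $T$ vanish. For $i\in T$, the number $1/m_i$ has a finite limit $\delta_i$, and row $i$ of $\cL_BU^*$ is $\delta_i$ times row $i$ of $U^*$. Hence $\diag(\delta_i)-\cL_T$ has nullity at least $\mu+1$. This matrix is $\cA_T$ plus a diagonal matrix, which contradicts the definition of $\mu$.
\end{proof}

In the next lemma, part (a) is the Ledermann bound of factor analysis, see \cite{Sh}. Part (c) combines a zero forcing argument \cite{AIM} with the subdivision used by Poljak \cite{Po}.

\begin{lemma}\label{nullity}
\begin{enumerate}
\item[(a)] If $\cG_B$ is complete, then $\mu(\mu+1)/2\le b$ for almost all weights.
\item[(b)] If $\cG_B$ is bipartite, then $\mu=b-\tau$ for almost all weights. If it is a forest, this holds for all weights.
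\item[(c)] Let $\cG_B$ be the double subdivision of a graph $\Gamma$ with $e$ edges whose largest independent set has size $\alpha(\Gamma)$. Then $\mu=b-\tau=e+\alpha(\Gamma)$ for all weights.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|T|=t$. The symmetric $t\times t$ matrices of nullity $r$ form a manifold of dimension $t(t+1)/2-r(r+1)/2$. If $r(r+1)/2>b\ge t$, this dimension is less than $t(t-1)/2$. The off-diagonal parts of these matrices then form a set of measure zero. Since there are finitely many $T$ and $r$, the claim follows.

(b) By K\H{o}nig's theorem, $\cG_B$ has a matching with $\tau$ edges. Let $J_1$ and $J_2$ be the sets of their ends on the two sides. The determinant of $\cA_{J_1J_2}$ is a nonzero polynomial in the weights. For a forest it is a single monomial, because a forest has at most one perfect matching. Suppose that this determinant does not vanish. The block $\cA_{J_1J_2}$ contains no diagonal position, and deleting a node removes at most one of its rows and columns. Hence $\rank(\cA_T+D)\ge\tau-(b-|T|)$ for all $T$ and $D$, that is, $\mu\le b-\tau$.

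(c) An independent set of $\Gamma$ can be enlarged to one of $\cG_B$ by adding one inner node for each edge. So $e+\alpha(\Gamma)\le b-\tau\le\mu$. For the converse, let $\xi\in\ker(\cA_T+D)$, extended by zero to $B$. It suffices to find at most $e+\alpha(\Gamma)$ linear conditions, independent of $\xi$, that force $\xi=0$. We use the following rule. If $\xi$ vanishes at a node of $T$ and at all but one of its neighbours, then it vanishes at that neighbour too.

Write a subdivided edge as $i,i',j',j$, and call it \emph{full} if $i',j'\in T$. On each edge that is not full we impose one condition. If exactly one inner node, say $i'$, lies in $T$, impose $\xi_{i'}=0$; the rule then gives $\xi_i=0$. If neither lies in $T$, impose $\xi_i=0$. In both cases $\xi$ vanishes at the two inner nodes and at $i$, and we mark $i$.

Choose a maximal independent set $J$ in the subgraph of $\Gamma$ induced by the unmarked nodes, and impose $\xi=0$ on $J$. On each full edge impose $\xi=0$ at one inner node, taking the one next to $J$ if the edge has an end in $J$. We have now used $e+|J|\le e+\alpha(\Gamma)$ conditions.

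An unmarked node $j\notin J$ is joined in $\Gamma$ to some $i\in J$. This edge is full, since neither end is marked. The rule at $i'$ and then at $j'$ gives $\xi_j=0$. So $\xi$ vanishes at all nodes of $\Gamma$. One more use of the rule on each full edge gives $\xi=0$.
\end{proof}

\section{Design of the distributed observer}

Both designs use the following lemma. Over the complex numbers, results like part (a) hold with a diagonal matrix $X$ \cite{Fr}, and the use of degree for such problems goes back at least to \cite{Al}. Since we need real gains, we work with quadratic factors.

\begin{lemma}\label{degree}
Let $K,G\in\R^{m\times m}$ with $G+G^\top>0$.
\begin{enumerate}
\item[(a)] Partition the indices into pairs and at most one singleton. There is a real matrix $X$, block diagonal for this partition, such that $K+XG$ is nilpotent.
\item[(b)] There are real numbers $\alpha_i,\beta_i$ such that
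\[
\det\big(w^2G+wK+\diag(\alpha_iw+\beta_i)\big)=(w+1)^{2m}\det G .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Identify monic real polynomials with their coefficient vectors. Let $\varphi$ be a tuple of $r$ monic quadratics and at most one monic linear polynomial, and let $\Psi_0(\varphi)$ be their product. Then $\Psi_0$ is a proper map between Euclidean spaces of equal dimension. A polynomial with simple roots, at most one of them real, has exactly $r!$ preimages. These differ only in the order of the quadratics. The Jacobian at each preimage is nonzero, because the factors are coprime. All these Jacobians have the same sign, because exchanging two blocks of two coordinates preserves orientation. So $\Psi_0$ has Brouwer degree $\pm r!\ne0$, and every continuous map properly homotopic to $\Psi_0$ is surjective.

For $0\le t\le1$ put $G^{(t)}:=(1-t)I+tG$. Its symmetric part is positive definite, so all its principal submatrices are invertible.

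(a) To a quadratic with roots $u\pm\mathrm iv$, $v>0$, assign the block $\left[\begin{smallmatrix}u&v\\-v&u\end{smallmatrix}\right]$. To one with real roots $u_1\le u_2$ assign $\diag(u_1,u_2)$. To a linear polynomial assign its root. This defines a block diagonal matrix $X(\varphi)$ that is continuous in $\varphi$. Its spectral norm is the largest modulus of a root. The homotopy
\[
\Psi_t(\varphi):=\det\big(wI-tK-X(\varphi)G^{(t)}\big)
\]
starts at $\Psi_0$.

Suppose it is not proper. Then along some sequence $\|X(\varphi)\|\to\infty$, while the eigenvalues of $tK+X(\varphi)G^{(t)}$ stay bounded. Divide by $\|X(\varphi)\|$ and pass to a limit. We obtain $t$ and $X\ne0$ such that $XG^{(t)}$ is nilpotent, and each block of $X$ is diagonal or a multiple of a rotation. Let $J$ index the nonzero rows of $X$. Then $X$ vanishes outside $J\times J$, and $X_J$ is invertible. So $XG^{(t)}$ is block triangular with the invertible diagonal block $X_JG^{(t)}_J$, a contradiction. Hence $\Psi_1$ is surjective, and it takes the value $w^m$.

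(b) Write $\varphi_i=w^2+\alpha_iw+\beta_i$ for $i=1,\dots,m$. The homotopy
\[
\Psi_t(\varphi):=\det\big(w^2G^{(t)}+twK+\diag(\alpha_iw+\beta_i)\big)\big/\det G^{(t)}
\]
again starts at $\Psi_0$. Suppose that $\Psi_t(\varphi)$ stays bounded along a sequence on which $\rho:=\max_i\max\{|\alpha_i|,|\beta_i|^{1/2}\}\to\infty$. Replace $w$ by $\rho w$, divide by $\rho^{2m}$, and pass to a limit. We obtain $t$ and polynomials $\psi_i$ of degree at most one, not all zero, such that
\[
w^{2m}\det G^{(t)}=\det\big(w^2G^{(t)}+\diag(\psi_i)\big)=\sum_{J\subseteq\{1,\dots,m\}}w^{2(m-|J|)}\det G^{(t)}_{J^c}\prod_{i\in J}\psi_i .
\]
Here an empty determinant equals $1$. A nonzero $\psi_i$ vanishes at $0$ to order at most one. So the term with $J=\{i:\psi_i\ne0\}$ vanishes at $0$ to strictly lower order than every other term, and to order less than $2m$. This is a contradiction. Hence $\Psi_1$ is surjective.
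\end{proof}

The first design places one extra state at each node of a vertex cover.

\begin{theorem}\label{cover}
In the scalar case with $\lambda\ne0$, there is a truthful deadbeat observer of order $b+\tau$.
\end{theorem}

\begin{proof}
Multiplying $\lambda$ and all $F_i,L_i,M_i$ by $c\ne0$ multiplies all trajectories by $c^t$. This scaling preserves the deadbeat property, so we may take $\lambda=1$.

Let $S$ be a smallest vertex cover of $\cG_B$, and let $J:=B\setminus S$. Then $\cL_J$ is diagonal. The Schur complement $G:=\cL_S-\cL_{SJ}\cL_J^{-1}\cL_{JS}$ is positive definite. Apply Lemma \ref{degree}(b) with $K=\cL_S$. Setting $w=0$ there gives $\prod_i\beta_i=\det G\ne0$. Setting $w=1/(s-1)$ gives
\begin{equation}\label{quad}
\det\Big(G+(s-1)\cL_S+\diag\big(\alpha_i(s-1)+\beta_i(s-1)^2\big)\Big)=s^{2\tau}\det G .
\end{equation}
Let the informed nodes have no states and output $x$. At the blind nodes take
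\[
\begin{aligned}
d_i&=s-1,& g_i&=1/l_{ii}&&(i\in J),\\
d_i&=(s-1)^2+\alpha_i(s-1)/\beta_i,\quad& g_i&=s/\beta_i&&(i\in S).
\end{aligned}
\]
Realize $g_i/d_i$ by $(F_i,M_i,P_i)$ in observer canonical form of dimension $\deg d_i$. Since $d_i(1)=0$ and $(P_i,F_i)$ is observable, there is a vector $V_i$ with $F_iV_i=V_i$ and $P_iV_i=1$. So \eqref{design} holds with $L_i=0$ and $Q_i=0$.

By \eqref{chi}, $\chi=\det(\cL_B+\diag(d_i/g_i))\prod_i g_i$. The block of this matrix indexed by $J$ is $s\cL_J$. Its Schur complement is $1/s$ times the matrix in \eqref{quad}. Therefore
\[
\chi(s)=\frac{s^{b-\tau}}{\prod_i\beta_i}\,s^{2\tau}\det G=s^{b+\tau},
\]
and $H$ is nilpotent.
\end{proof}

The second design treats arbitrary plants and directed graphs. As in \cite{HTWS}, each node deals locally with what it can observe and uses the coupling for the rest. The large gain is replaced by Lemma \ref{degree}(a).

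\begin{theorem}\label{general}
Under the standing assumptions, and with $q$ as in Theorem \ref{main2}, there is a deadbeat observer of excess $\max\{q-1,0\}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the design equations.} If $q\ge1$, put $k_i=1$ at all but one of the $q$ nodes in question. Put $k_i=0$ at all other nodes. The state space at node $i$ is $\cZ_i:=\ker C_i\times\R^{k_i}$, with elements $(e,\xi)$. Let $\Pi_i$ be the orthogonal projection of $\R^n$ onto $\ker C_i$. For any linear map $Y_i=[Y_i'\ \,Y_i'']$ with values in $\cZ_i$, define
\[
\begin{aligned}
P_i(e,\xi)&:=e,& O_i(e,\xi)&:=(C_iAe,\xi),\\
V_ix&:=(\Pi_ix,0)+Y_i'C_ix,\quad& F_i(e,\xi)&:=(\Pi_iAe,0)+Y_iO_i(e,\xi).
\end{aligned}
\]
Both $I-P_iV_i$ and $V_iA-F_iV_i$ vanish on $\ker C_i$. So for every $Y_i$ there are $Q_i$ and $L_i$ that satisfy \eqref{design}. It remains to choose the $Y_i$ and $M_i$ so that $H$ is nilpotent.

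\emph{Step 2: the local part.} Let $\cU_i\subseteq\ker C_i$ be the unobservable subspace of $(C_i,A)$, regarded as a subspace of $\cZ_i$. On $\ker O_i$ the map $F_i$ acts as $A$. Hence $\cU_i$ is also the unobservable subspace of $(O_i,F_i)$, for every $Y_i$. Choose $Y_i$ so that $F_i$ induces a nilpotent map on $\cZ_i/\cU_i$.

If $\dim\cU_i$ is odd and $\cU_i\ne\cZ_i$, choose $v_i\notin\cU_i$ with $F_iv_i\in\cU_i$, and put $\cW_i:=\cU_i+\R v_i$. Then $O_iv_i\ne0$, since otherwise $v_i$ would be unobservable. In all other cases put $\cW_i:=\cU_i$. By the choice of the $k_i$, at most one $\cW_i$ has odd dimension.

From now on, $M_i$ and any change of $Y_i$ take values in $\cW_i$. Then $\cW:=\bigoplus_i\cW_i$ is $H$-invariant, and $H$ induces a nilpotent map on the quotient by $\cW$.

\emph{Step 3: the coupled part.} Let the columns of $U_i$ be a basis of $\cU_i$. Write $\varepsilon_i\in\cW_i$ as $U_i\zeta_i+v_i\eta_i$, omitting the last term if $\cW_i=\cU_i$. With $r_i$ from Lemma \ref{lap} and $\gamma>0$, consider the signals
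\[
r_iU_i^\top\sum_j l_{ij}P_j\varepsilon_j\qquad\text{and}\qquad\gamma\eta_i .
\]
Node $i$ can feed back the first one through $M_i$. It can feed back the second through a change of $Y_i$, since $O_i\varepsilon_i=\eta_iO_iv_i$. Ordered like $(\zeta,\eta)$, the signals of all nodes are obtained from $(\zeta,\eta)$ by a square matrix
\[
G=\begin{bmatrix}G_0&G_1\\0&\gamma I\end{bmatrix},\qquad G_0=U^\top(R\cL\otimes I_n)U,\quad U:=\diag(U_i),
\]
where $G_1$ does not depend on $\gamma$. So the restriction of $H$ to $\cW$ can be made equal to $K+XG$, where $K$ is fixed and $X$ is any matrix that is block diagonal with respect to the nodes.

By Lemma \ref{lap}, $\zeta^\top(G_0+G_0^\top)\zeta\ge0$, with equality only if $U\zeta=\mathbf 1\otimes x$ for some $x$. Such an $x$ lies in $\bigcap_i\cU_i=\{0\}$. Thus $G_0+G_0^\top>0$, as in \cite[Lemma 5]{HTWS}, and $G+G^\top>0$ for large $\gamma$. Pair the coordinates within each node, which leaves at most one singleton. Lemma \ref{degree}(a) gives an $X$ for which $K+XG$ is nilpotent. Then $H$ is nilpotent.
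\end{proof}

We can now combine the lower bounds with the designs.

\begin{proof}[Proof of Theorem \ref{main2}]
(i) Take a complete graph with one informed node and weights as in Lemma \ref{nullity}(a), and take $\lambda=\lambda_0$ from Lemma \ref{limit}. Then $b=N-1$, $h\le1$ and $\mu<\sqrt{2N}$. Theorem \ref{main1} gives $k\ge b-\mu-1>N-2-\sqrt{2N}$.

(ii) Let $A=2I_n$, and let $v$ be the first unit vector. Choose $\lfloor N/4\rfloor$ disjoint groups of four consecutive nodes. Let $\ker C_i=\R v$ at the two middle nodes of each group, and let $C_i=I_n$ elsewhere. Reduce a given observer as in Lemma \ref{reduce}, so that $n_i\ge n-p_i$ at every node.

Suppose that equality holds throughout some group. Its outer nodes then have no states, and its middle nodes have one each. Applying \eqref{design} to $v$ shows that $F_i=2$ at the middle nodes, and that $P_i=v$ after scaling $z_i$. So $H$ is block triangular with a diagonal block
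\[
2I-M\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad M\text{ diagonal}.
\]
This is the error matrix of the scalar case with $\lambda=2$ on a path of four nodes with informed ends. There $\cD_B^{-1}\cA_B$ has the eigenvalue $1/2$, so by Lemma \ref{bip} the block is not Schur stable. This contradiction shows that every group contains an extra state.

(iii) This is Theorem \ref{general}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
(i), (ii) By Lemma \ref{nullity}, $b-\mu=\tau$. For $|\lambda|\ge\lambda_0$, Theorem \ref{main1} and Lemma \ref{limit} give $k\ge\tau-h$. Here $h=0$ for truthful observers, and $h\le1$ if there is one informed node. Theorem \ref{cover} gives a truthful deadbeat observer with $k=\tau$. By the scaling used in its proof, the minimal orders of deadbeat observers do not depend on $\lambda\ne0$.

(iii) Let $\Gamma$ be a graph with $m$ nodes and $e$ edges. Let $\cG_B$ be the double subdivision of two disjoint copies of $\Gamma$. Join one informed node to all blind nodes, and use unit weights. By Lemma \ref{nullity}(c), $\tau=2(m+e-\alpha(\Gamma))$. This number is even, and by (i) the minimal excess is $\tau-1$ or $\tau$. The minimal order therefore determines $\alpha(\Gamma)$, whose computation is NP-hard \cite{Ka}.
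\end{proof}

\begin{remark}
The order \eqref{base} already fails on the path $1,2,3$ with unit weights and node $1$ informed. For $|\lambda|\ge\sqrt2$, \eqref{path2} and $h\le k$ exclude the order $2$. A deadbeat observer of order $3$ is given by $\hat x_1=x$ and
\[
\hat x_2(t+1)=\lambda\big(\hat x_1(t)+\hat x_3(t)-\xi(t)\big),\qquad \xi(t+1)=\lambda\hat x_2(t),\qquad \hat x_3(t+1)=\lambda\hat x_2(t).
\]
The extra state $\xi$ at node $2$ cancels the echo that returns from node $3$.
\end{remark}

\begin{remark}
The lower bounds also limit the continuous-time theorem of \cite{HTWS}. Consider continuous-time observers that satisfy \eqref{design}, so that $\dot\varepsilon=H\varepsilon$. Let $c\in\R$ and $\rho>0$. Replacing $A,F_i,L_i,M_i$ by $(A-cI)/\rho$, $(F_i-cI)/\rho$, $L_i/\rho$, $M_i/\rho$ preserves \eqref{design} and turns $H$ into $(H-cI)/\rho$. Our results thus apply to placing the spectrum of $H$ in the disc $|s-c|<\rho$. For example, take $\dot x=0$ on the path of Theorem \ref{main1}. Placing all poles in the open disc with diameter $(-\beta,-\alpha)$, $0<\alpha<\beta$, requires
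\[
k>\frac{N-1}{\pi}\arccos\frac{\beta-\alpha}{\beta+\alpha}-\frac32 .
\]
By \cite{HTWS}, the half-plane $\operatorname{Re}s<-\alpha$ requires no excess at all.
\end{remark}

\begin{remark}
It is essential that the weights are prescribed. If a node may discard incoming edges, as in \cite{MS}, then in the scalar case each blind node can follow one parent on a shortest path from an informed node, and no excess is needed. Our lower bounds also make no claim about time-varying or nonlinear filters.
\end{remark}

\begin{remark}
Theorems \ref{cover} and \ref{general} are existence results. They reduce the design to polynomial equations that are shown to have a real solution. They give no bound on the size of the gains or on the sensitivity to noise.
\end{remark}

\section{Conclusions}

We have studied the order of linear time-invariant distributed observers whose nodes are coupled through prescribed weights. The order $Nn-\sum_i p_i$, which gives any convergence rate in continuous time, does not guarantee stability in discrete time. In the worst case $N-O(\sqrt N)$ extra states are necessary, and $N-1$ always suffice. For scalar plants on undirected graphs, the excess is bounded from below through the least number of unstable poles of a design without extra states. For nonzero scalar plants on trees, the minimal excess of a truthful deadbeat observer is the vertex cover number of the blind subgraph.

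For fixed $n\ge2$, our results place the worst-case excess only between $\lfloor N/4\rfloor$ and $N-1$. We also do not know for which graphs and which $\lambda$ the bound \eqref{key} is attained in general.

\end{document}
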